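# Guarded agnostic tests can control familywise errors by correcting only for the hypotheses left in doubt

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agnostic test may accept a hypothesis, reject it or remain in doubt. When $m$ dependent hypotheses are tested, the usual ways of controlling false rejections and false acceptances pay for all of them, or for the dimension of the parameter. We show that it suffices to pay for the $k$ hypotheses that remain in doubt, provided that the tests are nested in their size and *guarded*. A test is guarded if it withholds its decision whenever a certain region estimate straddles the hypothesis. This region needs no coverage property. For such tests, a step-down procedure with sizes $\alpha/(k+4\sqrt k)$ makes a type I or type II error with probability at most $\alpha$. The bound holds in finite samples, for hypotheses of any form, with no further condition on dependence. We construct guards for normal linear models, for all continuous and lattice exponential families, and for nonparametric i.i.d. samples. The usual unilateral agnostic $t$-tests are guarded as they stand. Without a guard the procedure can err with probability one, and at this generality the order of the term $\sqrt k$ cannot be reduced.

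## 1 Introduction

A standard test gives no error guarantee to someone who wishes to assert its null hypothesis. Coscrato, Izbicki and Stern (2020) show that a third outcome, doubt, removes this difficulty: an agnostic test can bound the probabilities of a false rejection and of a false acceptance together. Most studies, however, examine many hypotheses, and one would like all of their conclusions to be right.

One solution is to derive every test from a single confidence region (Esteves et al., 2016; Coscrato et al., 2020; Izbicki et al., 2023). It applies to arbitrary hypotheses and never contradicts itself, but the region grows with the dimension of the parameter. Another is to test each of the $m$ hypotheses with size $\alpha/m$ (Bauer et al., 1986). In both, a hypothesis that the data settle beyond question costs as much as a borderline one.

Holm (1979) avoids this waste for standard tests, by correcting only for the hypotheses not yet rejected. His proof uses the fact that a false null hypothesis cannot produce a type I error. It has no counterpart for agnostic tests, since every hypothesis, true or false, can produce an error.

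This obstacle has been studied mainly for decisions about the signs of real parameters. Under independence and shape conditions on the distributions, Shaffer (1980) and Finner (1999) justify stepwise sign decisions. Under similar conditions, Guo and Romano (2015) show that the size $\alpha/(k+\alpha)$ can be used when $k$ signs are undecided; see also Heller and Solari (2024). Only special forms of dependence are covered, such as a shared variance estimate or certain kinds of positive dependence. Grandhi, Guo and Romano (2019) obtain results of this type for ordered hypotheses, and show that under unrestricted dependence the sizes must decrease geometrically. Zrnic and Fithian (2024) localize a simultaneous correction in a different way, through a preliminary region that covers all the parameters. Charging only for one kind of outcome is also an idea used in adaptive data analysis and privacy (Dwork et al., 2015; Cohen and Lyu, 2023), where the answers are randomized.

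This paper obtains the size $\alpha/(k+4\sqrt k)$ for dependent tests of arbitrary hypotheses. The main requirement is that the decisions agree with a region estimator that we call a guard. A guard may almost never contain the parameter, and in the models below its radius does not grow with the number of hypotheses. The proof compares two independent replications of the study on a random subset of the hypotheses. The random subset is a device of Clarkson and Shor (1989). The guards come from classical concentration inequalities, and their construction in exponential families follows the way Maurey (1991) uses the Prékopa–Leindler inequality.

Section 2 defines guards and states the error bounds. Section 3 constructs guards in normal linear models, exponential families and nonparametric models. Section 4 shows that the guard cannot be dropped and that the correction has the right order. The proofs are collected in Section 6.

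## 2 The familywise errors of guarded tests

The data $X\in\mathcal X$ have distribution $\mathbb P_\theta$, where $\theta\in\Theta$. The hypotheses concern a quantity $\eta=\eta(\theta)$ with values in a set $\mathcal Y$. We identify a hypothesis with a subset $H\subseteq\mathcal Y$, which is true when $\eta\in H$. No structure is assumed on $H$.

An agnostic test for $H$ is a measurable function $\phi:\mathcal X\to\{0,\frac12,1\}$. Its values mean acceptance, doubt and rejection, respectively. The test *decides* when $\phi\ne\frac12$. It *errs* when it rejects a true hypothesis (type I) or accepts a false one (type II), and it is *correct* when it decides and does not err. It has size $(\alpha,\beta)$ if, for every $\theta$, the probabilities of the two errors are at most $\alpha$ and $\beta$.

A region estimator assigns a nonempty set $R(x)\subseteq\mathcal Y$ to each $x\in\mathcal X$. The test *based on* $R$ accepts $H$ if $R(x)\subseteq H$, rejects $H$ if $R(x)\subseteq H^c$, and is in doubt otherwise. If $R$ has confidence $1-\gamma$, this test has size $(\gamma,\gamma)$ (Coscrato et al., 2020).

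**Definition 1 (Guard).** A region estimator $R$ is a *$\delta$-guard* if

$$\mathbb P_\theta(A)\,\mathbb P_\theta(B)\le\delta^2$$

for every $\theta$ and all events $A,B\subseteq\mathcal X$ such that $R(x)\cap R(y)=\emptyset$ for all $x\in A$ and $y\in B$.

Every region with confidence $1-\delta^2$ is a $\delta$-guard, since it misses $\eta$ throughout $A$ or throughout $B$. Section 3 gives guards that are much smaller.

**Definition 2 (Guarded test).** A test $\phi$ for $H$ is *guarded by* $R$ if $\phi(x)=0$ implies $R(x)\subseteq H$, and $\phi(x)=1$ implies $R(x)\subseteq H^c$.

Any test can be guarded: keep its decision when the test based on $R$ agrees, and remain in doubt otherwise. This cannot increase either error probability. A test based on a region that contains $R$ is already guarded by $R$.

### 2.1 Step-down agnostic tests

Let $H_1,\dots,H_m$ be hypotheses. For $1\le j,k\le m$, let $\phi_{j,k}$ be the test applied to $H_j$ when $k$ hypotheses are in doubt.

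**Definition 3 (Step-down procedure).** Start with $S=\{1,\dots,m\}$. In each round, set $k=|S|$ and compute $\phi_{j,k}$ for every $j\in S$. Report the decisions obtained and remove their indices from $S$. Stop when $S$ is empty or a round yields no decision.

**Assumption 1.**

1. The tests are nested: if $\phi_{j,k+1}(x)\neq\frac12$, then $\phi_{j,k}(x)=\phi_{j,k+1}(x)$.
2. Each $\phi_{j,k}$ has size $(\alpha_k,\beta_k)$.
3. For each $k$, the tests $\phi_{1,k},\dots,\phi_{m,k}$ are guarded by the same $\delta_k$-guard, $R_k$.

Nested tests remain nested when they are guarded by regions $R_1\subseteq\dots\subseteq R_m$. Hence, once such guards are available, the assumption can be met by starting from any nested tests of the required sizes.

**Theorem 1.** *Let $\alpha,\beta,\delta\in(0,1)$. Under Assumption 1, the step-down procedure has the following properties, for every $m$ and every $\theta$.*

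1. *If*
$$\alpha_k=\beta_k=\delta_k=\frac{\alpha}{k+4\sqrt k},$$
*then the probability of at least one error, of either type, is at most $\alpha$.*

2. *If $\alpha_k=\alpha/k$, $\beta_k=\beta/k$ and $\delta_k=\delta/\sqrt k$, then*
$$\mathbb P_\theta(\text{some type I error})\le\alpha+4\delta,\qquad \mathbb P_\theta(\text{some type II error})\le\beta+4\delta,$$
*and the probability of at least one error is at most $\max(\alpha,\beta)+4\delta$.*

3. *The decisions never contradict one another: every point of $R_1(x)$ lies in all the accepted hypotheses and in none of the rejected ones.*

Part 1 is meant for tests that are already guarded at their own size. Part 2 uses the plain Bonferroni sizes for $k$ hypotheses, and corrects the guard only by $\sqrt k$.

### 2.2 Ordered lists of hypotheses

There is a similar bound for lists of unlimited length. The stopping rule below is the agnostic version of a rule of Hommel and Kropf (2005) for standard tests.

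**Theorem 2.** *Let $\phi_1,\phi_2,\dots$ be tests of size $(\gamma,\gamma)$ for $H_1,H_2,\dots$, all guarded by the same $\gamma$-guard. Fix an integer $k\ge0$, and report the decisions in order until doubt occurs for the $(k+1)$-th time. The probability of reporting an error is at most*

$$\bigl(k+\sqrt{16k+5}\,\bigr)\gamma .$$

*When $k=0$, the bound $\sqrt5\,\gamma$ also holds if each hypothesis and its test are chosen as a function of the earlier outcomes.*

## 3 Guards in typical models

### 3.1 Normal linear models

Let $Y=\mathbb X\eta+\varepsilon$, where $\mathbb X$ is an $n\times d$ matrix of rank $d<n$ and $\varepsilon\sim N(0,\sigma^2I)$. Let $\hat\eta$ and $\hat\sigma^2$ be the usual unbiased estimators, and let $t_{n-d}(\cdot)$ be Student's quantile function.

**Theorem 3.** *For $0<\delta<1/2$, the region*

$$R=\{b\in\mathbb R^d:\ \|\mathbb X(b-\hat\eta)\|\le t_{n-d}(1-\delta)\,\hat\sigma\}$$

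*is a $\delta$-guard. If $\sigma$ is known, the same holds with radius $\Phi^{-1}(1-\delta)\,\sigma$, and $d=n$ is allowed.*

This ellipsoid has the radius of a one-sided interval for a single contrast, whatever the dimension. With known variance, its coverage tends to zero as $d$ grows.

**Example 1 (Unilateral $t$-tests).** Let $H_j:a_j\cdot\eta\le c_j$, where the $a_j$ are arbitrary nonzero vectors. The unilateral agnostic $t$-test of size $(\delta,\delta)$ in Coscrato et al. (2020) is exactly the test based on $R$. Hence Theorem 1.1 and Theorem 2 apply to these tests without modification, for every design.

For instance, take $m=d=1000$, $\alpha=0.05$ and $\sigma$ known. A decision requires $32.8$ standard errors under the confidence ellipsoid, and $3.89$ under the Bonferroni correction. If $25$ hypotheses remain in doubt, the step-down procedure uses the size $0.05/45$ and requires $3.06$.

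**Example 2 (Hypotheses about blocks of coefficients).** Let $H_j:\mathbb K_j\eta\in D_j$, where $\mathbb K_j$ is a $q_j\times d$ matrix of rank $q_j$ and $D_j$ is any subset of $\mathbb R^{q_j}$. This covers practical equivalence of several groups, order restrictions and nonlinear constraints. Base $\phi_{j,k}$ on the $F$-ellipsoid for $\mathbb K_j\eta$ with confidence $1-\alpha_k$.

A variable $qF_{q,n-d}$ is stochastically at least as large as a squared Student variable. Thus this ellipsoid contains the image under $\mathbb K_j$ of the $\alpha_k$-guard, and Theorem 1.1 applies without modification. The blocks may overlap and have different dimensions.

### 3.2 Exponential families

**Assumption 2.** The data are reduced to a statistic $T$ with density $h(t)\exp(\theta\cdot t-a(\theta))$, with respect to Lebesgue measure on $\mathbb R^d$ or counting measure on $\mathbb Z^d$. The sample space is $\{h>0\}$, and $\eta=\mathbb E_\theta[T]\in\mathcal Y=\mathbb R^d$.

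**Definition 4.** Let $Q(s,t)=h\left(\frac{s+t}2\right)^2$ in the continuous case. In the lattice case, let $Q(s,t)=h\left(\lfloor\frac{s+t}2\rfloor\right)h\left(\lceil\frac{s+t}2\rceil\right)$, with rounding in each coordinate. Two observations $s$ and $t$ are *$\delta$-compatible* if

$$h(s)h(t)>\delta^2Q(s,t).$$

The ratio $h(s)h(t)/Q(s,t)$ compares the likelihood of two replications with that of an even split of their total. It measures their homogeneity and does not depend on $\theta$.

**Theorem 4.** *Let $0<\delta<1$, and suppose Assumption 2 holds.*

1. *If $R(s)\cap R(t)\ne\emptyset$ whenever $s$ and $t$ are $\delta$-compatible, then $R$ is a $\delta$-guard. In particular, the following region is a $\delta$-guard:*
$$R^{\delta}(s)=\left\{\tfrac{s+t}{2}:\ t\text{ is }\delta\text{-compatible with }s\right\}.$$

2. *Suppose $T$ is the mean of $n$ i.i.d. vectors from a fixed exponential family with log-concave Lebesgue densities, and take $h$ log-concave. Fix $\theta$ and $\epsilon>0$, and let $\Sigma$ be the covariance matrix of one vector. With probability tending to one as $n\to\infty$,*
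$$R^\delta(T)\subseteq\left\{y:\ \sqrt n\,\|\Sigma^{-1/2}(y-T)\|\le\sqrt{2\log(1/\delta)}+\epsilon\right\}.$$

The limiting radius again does not depend on $d$. With the choice $\delta_k=\delta/\sqrt k$ in Theorem 1.2, it grows like $\sqrt{\log k}$ standard errors. A $z$-test of size $\alpha/k$ already requires about $\sqrt{2\log k}$. For large $k$, the limiting guard is therefore narrower than the margin of the test itself.

**Example 3 (Poisson counts).** Let the coordinates of $T$ be independent Poisson counts. If $s$ and $t$ are $\delta$-compatible, then

$$\sum_{i=1}^d\frac{(s_i-t_i)^2-\mathbb I(s_i-t_i\text{ is odd})}{2(s_i+t_i+1)}<2\log(1/\delta).\tag{1}$$

The midpoints of the pairs that satisfy (1) thus form an explicit $\delta$-guard. It can be used with tests of any hypotheses about the means.

**Example 4 (Covariance matrices and Gaussian graphs).** Let $nT$ have a Wishart distribution with $n$ degrees of freedom and $p\times p$ scale matrix $\eta$, where $\nu=n-p-1>0$. Let $\operatorname{dist}(s,t)=\|\log(s^{-1/2}ts^{-1/2})\|_F$. The ball

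$$\{y:\operatorname{dist}(T,y)\le r\},\qquad\text{where }(\cosh r)^\nu=\delta^{-2},$$

is a $\delta$-guard. On this ball, the Fisher transform of each correlation stays within $r/\sqrt2$ of its sample value. The same holds for each partial correlation given all the other variables. When $\log(1/\delta)=o(\nu)$, one has $r/\sqrt2\sim\sqrt{2\log(1/\delta)/\nu}$.

Suppose each edge of a Gaussian graph is to be classified as negligible, relevant or doubtful, according to whether its absolute partial correlation is at most a given tolerance. Take nested exact confidence intervals for the partial correlations. Widen them, if necessary, to extend at least $r/\sqrt2$ on each side on the Fisher scale. The tests based on these intervals are guarded, and Theorem 1 controls both kinds of misclassification in finite samples.

### 3.3 Nonparametric models

Let $X_1,\dots,X_n$ be i.i.d. with an arbitrary distribution $\eta=P$ on a Polish space. Let $\mathcal Y$ be the set of all distributions on this space, and let $\hat P$ be the empirical distribution.

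**Theorem 5.** *For $0<\delta<1$, the total variation ball*

$$R=\left\{P':\ \sup_D|P'(D)-\hat P(D)|\le\sqrt{\frac{\log(1/\delta)}{2n}}\right\}$$

*is a $\delta$-guard.*

If $P$ has no atoms and the radius is below one, this guard never contains $P$.

**Example 5 (Bounded means).** Let $H_j:\mathbb E[g_j(X_1)]\le c_j$, where the $g_j$ are arbitrary measurable functions with values in $[0,1]$. Let $\alpha_k=\alpha/(k+4\sqrt k)$. Let $\phi_{j,k}$ decide when the sample mean of $g_j$ differs from $c_j$ by more than $\sqrt{\log(1/\alpha_k)/(2n)}$. By Hoeffding's inequality, these tests have size $(\alpha_k,\alpha_k)$, and by Theorem 5 they are guarded. Theorem 1.1 applies, with no condition on the number or the complexity of the functions.

Order the gaps $\Delta_j=|\mathbb E[g_j(X_1)]-c_j|$ increasingly, and suppose that

$$\sqrt{2n}\,\Delta_j>\sqrt{\log(1/\alpha_j)}+\sqrt{\log(j(j+1)/\epsilon)}\quad\text{for every }j.$$

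By Hoeffding's inequality, all the $\phi_{j,j}$ are correct with probability at least $1-\epsilon$. On this event no test errs, and each round removes the largest remaining index. Thus all $m$ hypotheses are decided correctly. The sample size required by the $j$-th hardest hypothesis involves $\log j$, where the Bonferroni correction involves $\log m$.

## 4 Limits on the correction

The leading term $k$ in Theorem 1 is essentially unavoidable. Consider $k$ independent unilateral $z$-tests with parameters on the boundaries of their hypotheses. The first round errs with probability $1-(1-\alpha_k)^k$, so control at $\alpha$ requires $\alpha_k\le-\log(1-\alpha)/k$. The next result concerns the guard and the remaining terms.

**Theorem 6.** *Let $0<\alpha<1/2$.*

1. *Suppose only items 1 and 2 of Assumption 1 are required, with $\alpha_1=\beta_1>0$. For every $m\ge\max(2,1/\alpha_1)$, the step-down procedure can err with probability one.*
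2. *With $\alpha_k=\beta_k=\delta_k=\alpha/k$, it can err with probability at least $3\alpha/2$, even for two unilateral $z$-tests.*
3. *Theorem 1.1 is false if $4\sqrt k$ is replaced by $c\sqrt k$, for any $0\le c<1/2$.*
4. *In Theorem 1.2, let $\beta=\alpha$ and let $\delta/\alpha\le1/4$ be rational. For infinitely many $m$, the probability of an error can equal $\alpha+\delta/2$.*

The examples for parts 1, 3 and 4 are finite models built for this purpose. Smaller corrections may be valid in particular models.

## 5 Final remarks

For guarded tests, the number of hypotheses left in doubt can replace the total number of hypotheses in a Bonferroni correction, up to a term of lower order. The individual tests control the size, and a common guard controls their joint behavior. Since the guard need not cover the parameter, its radius can be that of a one-dimensional problem.

The constant $4$ is not claimed to be optimal. When $k+4\sqrt k>m$, the size in Theorem 1.1 is below $\alpha/m$, so the procedure is useful when a fair share of the hypotheses is clear-cut. For sign decisions, this size exceeds the value $\alpha/(2k)$ of Holm's two-sided procedure only when $k>16$, and Theorem 1 makes no claim about Holm's own constants. Finally, a guarded test cannot accept a hypothesis that is too thin to contain the guard. A precise hypothesis should be enlarged by a tolerance, as in Izbicki et al. (2023), if its acceptance is of interest.

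## 6 Demonstrations

Throughout, $\theta$ is fixed and $\mathbb P=\mathbb P_\theta$. Let $C_0=1$ and $C_k=(k+1)^{k+1}/k^k$ for $k\ge1$. The ratio $C_k/k=(1+1/k)^{k+1}$ is decreasing. Hence $C_k\le4k$ for $k\ge1$, and $C_k\le27k/8$ for $k\ge2$.

**Lemma 1.** *Let $(\phi_j)_{j\in J}$ be finitely many tests guarded by the same $\delta$-guard $R$, each of which errs with probability at most $\gamma$. Let $G$ be the event that some test errs, and let $F$ be the event that at most $k$ tests fail to be correct. Then*

$$\mathbb P(F)\,\bigl(\mathbb P(G)-k\gamma\bigr)\le C_k\delta^2 .$$

*Proof.* Let $W(x)$ be the set of indices of the tests that err at $x$. Let $N(x)$ be the set of indices of those that are not correct at $x$. For $I\subseteq J$, define

$$A_I=\{x:W(x)\cap I\ne\emptyset\},\qquad B_I=\{y:N(y)\cap I=\emptyset\}.$$

If $x\in A_I$ and $y\in B_I$, then some $\phi_j$ errs at $x$ and is correct at $y$. One of $R(x)$ and $R(y)$ is then contained in $H_j$ and the other in $H_j^c$, so they are disjoint. By Definition 1,

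$$\mathbb P(A_I)\,\mathbb P(B_I)\le\delta^2\quad\text{for every }I\subseteq J.\tag{2}$$

Let $X$ and $X'$ be independent copies of the data. Independently, form $I$ by including each index with probability $\pi=1/(k+1)$. Consider the event

$$D=\{X'\in F,\ W(X)\not\subseteq N(X')\}.$$

Given a pair $(X,X')$ in $D$, choose $j\in W(X)\setminus N(X')$. The set $I$ contains $j$ and avoids $N(X')$ with probability at least $\pi(1-\pi)^k=1/C_k$, where $0^0=1$. In that case $X\in A_I$ and $X'\in B_I$. Averaging (2) over $I$ gives $\mathbb P(D)\le C_k\delta^2$.

On the other hand, for every $y\in F$, the union bound over $N(y)$ gives

$$\mathbb P\bigl(W(X)\not\subseteq N(y)\bigr)\ge\mathbb P(G)-\mathbb P\bigl(W(X)\cap N(y)\ne\emptyset\bigr)\ge\mathbb P(G)-k\gamma .$$

Integrating over $y\in F$ yields $\mathbb P(D)\ge\mathbb P(F)(\mathbb P(G)-k\gamma)$. ∎

**Proof of Theorem 1.** Let $J$ index the true hypotheses, the false hypotheses, or all of them. Correspondingly, let $\gamma_k$ be $\alpha_k$, $\beta_k$ or $\max(\alpha_k,\beta_k)$. Let $E$ be the event that the procedure errs on some index in $J$. On $E$, let $K$ be the value of $|S|$ at the start of the first round in which this happens. Define

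$$f_k=\mathbb P(E\cap\{K\le k\}),$$

so that $f_0=0$ and $f_m=\mathbb P(E)$. Let $F_k$ and $G_k$ be the events of Lemma 1 for the tests $(\phi_{j,k})_{j\in J}$ and the integer $k$.

By nesting, $E\cap\{K\ge k\}\subseteq G_k$. We also have $E\cap\{K\le k\}\subseteq F_k$. To see this, consider the first round that starts with $|S|\le k$. No error on $J$ precedes it. Hence every $j\in J\setminus S$ was decided correctly by some $\phi_{j,l}$ with $l>k$, and by nesting $\phi_{j,k}$ is correct too.

Lemma 1 now gives, whenever $f_k>0$,

$$\mathbb P(E)\le f_{k-1}+\mathbb P(G_k)\le f_{k-1}+k\gamma_k+\frac{C_k\delta_k^2}{f_k}.\tag{3}$$

*Part 1.* Here $\gamma_k=\delta_k=\alpha/(k+4\sqrt k)$, and we use this formula for all $k\ge1$. Set

$$\epsilon_k=2\sqrt{k+1}\,\gamma_{k+1}=\frac{2\alpha}{\sqrt{k+1}+4}<\alpha .$$

If $f_m\le\epsilon_m$, there is nothing to prove. Otherwise, let $k\ge1$ be the least index with $f_k>\epsilon_k$.

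If $k=1$, then $\epsilon_1\ge\gamma_1$, and (3) gives $\mathbb P(E)\le\gamma_1+4\gamma_1^2/\epsilon_1\le5\gamma_1=\alpha$.

If $k\ge2$, then $f_{k-1}\le\epsilon_{k-1}=2\sqrt k\,\gamma_k$. Also,

$$\frac{C_k\gamma_k^2}{\epsilon_k}=\frac{C_k}{k}\cdot\frac{\sqrt{k+1}+4}{2(\sqrt k+4)}\cdot\sqrt k\,\gamma_k\le\frac{27}{8}\cdot\frac{11}{20}\,\sqrt k\,\gamma_k<2\sqrt k\,\gamma_k .$$

Thus (3) gives $\mathbb P(E)\le(k+4\sqrt k)\gamma_k=\alpha$.

*Part 2.* If $f_m\le2\delta$, there is nothing to prove. Otherwise, take the least $k$ with $f_k>2\delta$. Since $C_k\delta_k^2\le4\delta^2$, inequality (3) gives $\mathbb P(E)\le2\delta+k\gamma_k+2\delta$. The three choices of $J$ yield the three bounds.

*Part 3.* By nesting, every reported decision on $H_j$ is also the decision of $\phi_{j,1}$, which is guarded by $R_1$. ∎

**Proof of Theorem 2.** Let $u_t$ be the probability that an error is reported among the first $t$ tests, and let $e=\lim_t u_t$. Then $u_0=0$ and $0\le u_t-u_{t-1}\le\gamma$.

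Apply Lemma 1 to $\phi_1,\dots,\phi_t$. Clearly $\mathbb P(G)\ge u_t$. If the first reported error comes after position $t$, then the first $t$ outcomes contain no error and at most $k$ doubts. Hence $\mathbb P(F)\ge e-u_t$, and

$$(e-u_t)(u_t-k\gamma)\le C_k\gamma^2\quad\text{for every }t\ge0.$$

The inequality is trivial when $u_t\le k\gamma$.

We may assume that $e>k\gamma$. Then some $t$ satisfies $|u_t-(e+k\gamma)/2|\le\gamma/2$. For this $t$, the left side is at least $\bigl((e-k\gamma)^2-\gamma^2\bigr)/4$. Therefore $e\le(k+\sqrt{4C_k+1})\gamma$, and the bound follows from $C_k\le4k+1$.

Finally, let $k=0$ and let the hypotheses be chosen adaptively. While all outcomes are correct, they are determined by $\theta$. Up to its first error or doubt, the analysis thus follows a nonrandom list, to which the bound applies. ∎

**Proof of Theorem 3.** Let $\mu$ be the standard normal measure on $\mathbb R^d$. The Gaussian isoperimetric inequality (Borell, 1975) states that the open $r$-neighborhood of a measurable set $M$ has measure at least $\Phi(\Phi^{-1}(\mu(M))+r)$.

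Identify $b$ with $\mathbb X(b-\eta)/\sigma$, and the column space of $\mathbb X$ isometrically with $\mathbb R^d$. The data are equivalent to an independent pair $(Z,U)$, where $Z\sim\mu$ corresponds to $\hat\eta$ and $U$ is the residual vector. The region $R$ becomes the ball with center $Z$ and radius $tV$, where $t=t_{n-d}(1-\delta)>0$ and $V=\hat\sigma/\sigma$. The variable $V$ is a function of $U$ and is almost surely positive.

Let $A$ and $B$ be as in Definition 1, both with positive probability. Let $O_A$ and $O_B$ be the unions of the interiors of $R(x)$ over $A$ and over $B$. These sets are open, nonempty and disjoint. Hence $\mu(O_A)=\Phi(s)$ and $\mu(O_B)\le\Phi(-s)$ for some real $s$.

For fixed $U$, the open $tV$-neighborhood of the section of $A$ lies in $O_A$. By the isoperimetric inequality, this section has measure at most $\Phi(s-tV)$. Likewise, the section of $B$ has measure at most $\Phi(-s-tV)$. Therefore

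$$\mathbb P(A)\,\mathbb P(B)\le\Psi(s)\Psi(-s),\qquad\text{where }\Psi(s)=\mathbb P(Z_1+tV\le s).$$

The density of $V$ is proportional to $v^{n-d-1}e^{-(n-d)v^2/2}$ on $(0,\infty)$, so it is log-concave. Convolutions and distribution functions of log-concave densities are log-concave (Prékopa, 1973). Thus

$$\Psi(s)\Psi(-s)\le\Psi(0)^2=\mathbb P(Z_1/V\le-t)^2=\delta^2 .$$

When $\sigma$ is known, take $V=1$ and $t=\Phi^{-1}(1-\delta)$. ∎

**Proof of Theorem 4.** We use two inequalities for nonnegative functions $f,g,w$.

- If they are measurable and $f(s)g(t)\le w\left(\frac{s+t}2\right)^2$ for all $s,t\in\mathbb R^d$, then $\int f\int g\le\left(\int w\right)^2$. This is the Prékopa–Leindler inequality (Prékopa, 1973).
- If $f(s)g(t)\le w\left(\lfloor\frac{s+t}2\rfloor\right)w\left(\lceil\frac{s+t}2\rceil\right)$ for all $s,t\in\mathbb Z^d$, then $\sum f\sum g\le\left(\sum w\right)^2$ (Klartag and Lehec, 2019; Halikias et al., 2021).

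*Part 1.* Let $A$ and $B$ be as in Definition 1. No $s\in A$ is compatible with any $t\in B$, so $h(s)h(t)\le\delta^2Q(s,t)$ for all such pairs. Multiply by $\exp(\theta\cdot(s+t)-2a(\theta))$, and note that $\lfloor\frac{s+t}2\rfloor+\lceil\frac{s+t}2\rceil=s+t$ on $\mathbb Z^d$. If $p$ is the density of $T$, the appropriate inequality above applies to

$$f=p\,\mathbb I_A,\qquad g=p\,\mathbb I_B,\qquad w=\delta p .$$

It gives $\mathbb P(A)\mathbb P(B)\le\delta^2$.

Compatibility is reflexive and symmetric. Hence $R^\delta(s)$ contains $s$, and the regions of two compatible points share their midpoint.

*Part 2.* Write $L=-\log h$, which is convex, and

$$c(s,v)=L(s)+L(s+2v)-2L(s+v).$$

Then $s+v\in R^\delta(s)$ if and only if $h(s+2v)>0$ and $c(s,v)<2\log(1/\delta)$. The slopes of a convex function increase, so $u\mapsto c(s,uv)$ is nondecreasing on $[0,1]$. Thus $R^\delta(s)$ is star-shaped about $s$.

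The function $c$ does not change when $h$ is replaced by the density of $T$. Log-concave densities are bounded and have finite variance. By the local limit theorem (Bhattacharya and Ranga Rao, 1976, Section 19), the density of $\sqrt n\,\Sigma^{-1/2}(T-\eta)$ therefore converges to the standard normal density, uniformly on compact sets. Consequently,

$$c\bigl(T,\,n^{-1/2}\Sigma^{1/2}v\bigr)\to\|v\|^2$$

in probability, uniformly over $v$ in compact sets. With probability tending to one, $R^\delta(T)$ thus misses the boundary of the stated ellipsoid. Being star-shaped, it lies inside that ellipsoid. ∎

**Details for Example 3.** Here $h(s)=\prod_i1/s_i!$. Consider one coordinate, with $s\ge t$ and $N=s+t$. Since $\log(a/b)\ge2(a-b)/(a+b)$ for $a\ge b>0$,

$$\log\frac{s!\,t!}{\lceil N/2\rceil!\,\lfloor N/2\rfloor!}=\sum_{i=\lceil N/2\rceil}^{s-1}\log\frac{i+1}{N-i}\ge\sum_{i=\lceil N/2\rceil}^{s-1}\frac{2(2i+1-N)}{N+1}=\frac{(s-t)^2-\mathbb I(N\text{ is odd})}{2(N+1)} .$$

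Summing over the coordinates gives (1). ∎

**Details for Example 4.** The function $\operatorname{dist}$ is the geodesic distance of the Riemannian norm $\|s^{-1/2}\dot s\,s^{-1/2}\|_F$. It admits midpoints, and it is invariant under congruence and inversion (Bhatia, 2007, Chapter 6).

Here $h(s)=(\det s)^{\nu/2}$ on the positive definite matrices. If $\ell_1,\dots,\ell_p$ are the logarithms of the eigenvalues of $s^{-1}t$, then

$$\frac{Q(s,t)}{h(s)h(t)}=\prod_{i=1}^p\cosh(\ell_i/2)^\nu\ge\cosh\bigl(\operatorname{dist}(s,t)/2\bigr)^\nu .$$

The last step uses $\cosh a\cosh b\ge\cosh\sqrt{a^2+b^2}$, which follows by comparing power series. Compatible points are therefore at distance less than $2r$, and their balls intersect. Theorem 4.1 applies.

Let $\rho$ be a correlation of $s$. By invariance, we may suppose that $s$ has unit diagonal. The differential of $\operatorname{artanh}\rho$ is $\dot s\mapsto\operatorname{tr}(M\dot s)$, where $M$ vanishes outside the corresponding $2\times2$ block and equals

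$$\frac1{2(1-\rho^2)}\begin{pmatrix}-\rho&1\\1&-\rho\end{pmatrix}$$

on it. The squared norm of this differential is $\operatorname{tr}(MsMs)=1/2$. Hence $\operatorname{artanh}\rho$ is Lipschitz with constant $1/\sqrt2$. The partial correlations are the negatives of the correlations of $s^{-1}$, so they satisfy the same bound. ∎

**Proof of Theorem 5.** Let $r$ be the radius, and let $A$ and $B$ be as in Definition 1. By inner regularity, we may assume that they are compact and have positive probability.

If two samples differ in at most $2nr$ coordinates, the average of their empirical distributions belongs to both balls. Hence the Hamming distance $d_H(y,A)$ exceeds $2nr$ for every $y\in B$.

For product measures, Talagrand (1995, Proposition 2.1.1) proves that $\mathbb P(A)\,\mathbb E[e^{\lambda d_H(X,A)}]\le e^{n\lambda^2/4}$ for all $\lambda\ge0$. Taking $\lambda=4r$ gives

$$\mathbb P(A)\,\mathbb P(B)\le e^{4nr^2-8nr^2}=\delta^2 .\qquad∎$$

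**Proof of Theorem 6.** Parts 1, 3 and 4 use models with $\Theta=\mathcal Y=\{0,1\}^m$ and $H_j=\{\eta:\eta_j=0\}$. An observation is a list of reports, at most one for each hypothesis. A report states the value of some $\eta_j$, and is marked *strong* or *weak*. A test *follows* a report by deciding as it says, and is in doubt when it follows none.

*Part 1.* Choose one index uniformly at random. It receives a false weak report, and every other index receives a true strong report. Let $\phi_{j,k}$ follow strong reports for all $k$, and weak reports only when $k=1$. The tests are nested. Their error probabilities are $1/m\le\alpha_1$ for $k=1$ and zero otherwise. The first round leaves one hypothesis, and the second round errs on it.

*Part 2.* Let $X\sim N(\eta,1)$ with $\eta=0$, and let $z_k=\Phi^{-1}(1-\alpha/k)$. Take $H_1:\eta\le0$ and $H_2:\eta\ge z_1-z_2$, which are both true. Base $\phi_{j,k}$ on $[X-z_k,X+z_k]$.

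If $X>z_1$, then $H_2$ is accepted in the first round and $H_1$ is rejected by the second. If $X<-z_2$, then $H_1$ is accepted in the first round and $H_2$ is rejected by the second. These disjoint events have total probability $3\alpha/2$.

*Parts 3 and 4.* Let $\gamma_k=\alpha_k=\beta_k$ and $\delta_k$ be the sequences in question, which are decreasing. Let $m=2h$, and suppose that an integer $1\le r\le h/2$ and a number $f>0$ satisfy

$$f\le h(\gamma_{m-r}-\gamma_m),\qquad \gamma_m f\,\frac rh\le\delta_m^2,\qquad m\gamma_m+f\le1.\tag{4}$$

Generate the list as follows.

- For each $j$, with probability $\gamma_m$, it consists of one false strong report on $H_j$.
- With probability $f$, it consists of true strong reports on a uniformly chosen $r$-subset of $\{1,\dots,h\}$, and one false weak report on a uniformly chosen index above $h$.
- Otherwise, it is empty.

Let $\phi_{j,k}$ follow strong reports for all $k$, and weak reports when $k\le m-r$. The tests are nested, and the first inequality in (4) gives the required sizes. They are guarded by the set $R_k$ of points of $\{0,1\}^m$ that agree with the reports followed.

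We check that $R_k$ is a $\delta_k$-guard. Two lists of positive probability have disjoint regions only if one is a single false report on some $j\le h$ and the other contains a true report on $j$. Let $A$ and $B$ be as in Definition 1, both with positive probability. After discarding null outcomes and exchanging the events if necessary, $A$ consists of the single false reports on a set $I\subseteq\{1,\dots,h\}$. Every list in $B$ then contains true reports on all of $I$. Since $r/h\le1/2$,

$$\mathbb P(A)\,\mathbb P(B)\le|I|\,\gamma_m\,f\,(r/h)^{|I|}\le\gamma_m f\,\frac rh\le\delta_k^2 .$$

Assumption 1 therefore holds. The procedure errs in the first round on lists of the first kind, and in the second round on lists of the second kind. Its error probability is $m\gamma_m+f$.

For part 3, let $\gamma_k=\delta_k=\alpha/(k+c\sqrt k)$. Take $r$ even and large, $m=r^2$ and $f=h\gamma_m/(r+c)$. The first two conditions in (4) hold, because $\gamma_{m-r}-\gamma_m\ge\gamma_m/(r+c)$ and $r/(r+c)\le1$. Also,

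$$m\gamma_m+f=\alpha\,\frac r{r+c}\left(1+\frac1{2(r+c)}\right)=\alpha\left(1+\frac{1/2-c}{r}+O(r^{-2})\right).$$

For large $r$, this lies strictly between $\alpha$ and $1$.

For part 4, take any even $m$ for which $r=m\delta/\alpha$ is an integer, and let $f=\delta/2$. Then $r\le h/2$, and

$$h(\gamma_{m-r}-\gamma_m)\ge\frac{h\alpha r}{m^2}=f,\qquad\gamma_m f\,\frac rh=\frac{\delta^2}{m}=\delta_m^2 .$$

Finally, $m\gamma_m+f=\alpha+\delta/2<1$. Thus (4) holds, and the error probability is $\alpha+\delta/2$. ∎
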